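# GLOBAL SELF-STABILIZATION OF MINIMAX METHODS FOR A CLASS OF WIDE NETWORKS AND SUBQUADRATIC GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax methods have been observed to train at the Edge of Stability (EoS). The existing explanation is local, and it assumes both a normal Jacobian and a favorable sign of the feedback. We give a global analysis that holds for every fixed step size $\eta$ and any number of unstable eigenvalues. The players are sufficiently wide, randomly initialized two-layer networks with smooth 2-homogeneous neurons and a nondegenerate quadratic branch, such as a two-layer linear branch on one-hot states.

First, consider any $C^2$ Lipschitz convex–concave game with a nonempty bounded set of saddle points, and run Optimistic Gradient Descent Ascent (OGDA) for a large fixed multiple of the width. At almost all steps, either the iterate is nearly stationary or its Gauss–Newton Jacobian has an eigenvalue near the boundary point $i/(\sqrt3\eta)$. Second, in subquadratic games satisfying a sector condition, the last iterate of OGDA converges. For slightly tempered strongly monotone quadratic games, an unstable start and arbitrarily small gradient noise, the limit lies arbitrarily close to the stability boundary. Third, in these tempered games Extragradient (EG) behaves in the same way unless an eigenvalue approaches the real ray $[1/\eta,\infty)$. In a one-output example on that ray, EG converges to a non-solution.

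## 1 INTRODUCTION

Gradient descent (GD) on a neural network often settles where the top Hessian eigenvalue is close to $2/\eta$. Cohen et al. (2021) named this regime the Edge of Stability. Damian et al. (2023) traced it to self-stabilization, in which oscillation along the unstable direction moves the weights to a flatter region. Anonymous (2027) recently found the same behavior in zero-sum games. There the eigenvalues are complex, and the threshold becomes a curve that depends on the method. In their experiments OGDA stays at this curve, and so does EG, except near the real axis.

Their theory follows one eigenvalue or conjugate pair, close to the boundary, for a short time. It assumes that the Jacobian of the update is normal and that a feedback coefficient $\beta$ is positive. In games $\beta$ has no automatic sign, and there is no loss that training must decrease. The basic question is therefore still open:

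*Does a minimax method that starts far outside its stability region recover, and where does it end?*

In this paper, we study this question for wide two-layer networks with smooth 2-homogeneous neurons and a quadratic branch (Assumption 2.1). We do not track individual eigenvalues. We show instead that the squared weight norm falls in proportion to the dissipation of the game, with the same constant for Gradient Descent Ascent (GDA), OGDA and EG. The norm cannot become negative, so dissipative oscillations must die out. For OGDA in a convex–concave game, we then show that only one kind of oscillation can avoid dissipation, and that it lies on the stability boundary.

The step size is arbitrary in all of our results. They hold with high probability once the width $m$ is large enough in terms of the step size and the other fixed data.

- **A Global Mechanism.** In Section 3, we prove a balance law for the weight norm, for subquadratic games whose saddle gradient points outward. It needs no normality, eigengap or sign condition on $\beta$.
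- **Stationarity or the Edge.** In Section 4, we treat all $C^2$ Lipschitz convex–concave games with a nonempty bounded saddle set, over $Nm$ steps with $N$ fixed. The averaged outputs of all three methods have gap $O(1/N)$ against bounded deviations. For large $N$, at most steps OGDA is nearly stationary or has an eigenvalue near $i/(\sqrt3\eta)$.
- **Last-Iterate Convergence to the Edge.** In Section 5, we prove that GDA and OGDA converge in subquadratic games satisfying a sector condition. For tempered strongly monotone quadratic games with an unstable start and arbitrarily small noise, the limiting dominant eigenvalue is arbitrarily close to the boundary.
- **The Real Axis.** In Section 6, we prove that in these tempered games the real ray $[1/\eta,\infty)$ is the only obstruction for EG, and that the obstruction occurs with one output.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The spectrum of $A$ is $\mathrm{eig}(A)$. Constants in $O(\cdot)$, and the threshold in "for large $m$", may depend on all fixed data. They never depend on the width, the time or the random draw.

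## 2 PRELIMINARIES

**Minimax Methods** For $\min_x\max_y f(x,y)$, put $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. We write GDA, OGDA (Popov, 1980) and EG (Korpelevich, 1977) as

$$
z_{t+1}=z_t-\eta F(w_t),\qquad
w_t=\begin{cases}z_t&\text{(GDA)},\\ z_t-\eta F(w_{t-1})&\text{(OGDA)},\\ z_t-\eta F(z_t)&\text{(EG)},\end{cases}\tag{1}
$$

with $F(w_{-1}):=0$. For OGDA this is the usual recursion $w_{t+1}=w_t-\eta(2F(w_t)-F(w_{t-1}))$.

**Stability Regions** On $F(z)=\lambda z$, the multiplier of GDA is $1-\eta\lambda$ and that of EG is $1-\eta\lambda+\eta^2\lambda^2$. The multipliers of OGDA are the roots of $\zeta^2-(1-2\eta\lambda)\zeta-\eta\lambda$. The stability region is the set of $\lambda$ for which all multipliers have modulus at most one (Chae et al., 2024; Anonymous, 2027). Apart from the origin, the OGDA boundary meets the imaginary axis only at $\pm i/(\sqrt3\eta)$, where the critical multiplier is $e^{\mp i\pi/3}$.

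**Games Between Networks** The payoff is $f(z)=\Phi(h(z))$, where $h(z)=(h_x(x),h_y(y))\in\mathbb R^n$ lists the outputs of both players at all states. We pair the players' $j$-th neurons into $z^j\in\mathbb R^k$ and use the scaling of Jacot et al. (2018):

$$h(z)=m^{-1/2}\sum_{j=1}^m\varphi(z^j).$$

**Assumption 2.1.**

1. The map $\varphi:\mathbb R^k\to\mathbb R^n$ is positively 2-homogeneous, and $D\varphi$ is $M$-Lipschitz.
2. The initial neurons are independent standard Gaussians, and $\mathbb E\varphi(z_0^j)=0$.
3. The coordinates of a neuron split as $(u,u')\in\mathbb R^q\times\mathbb R^{k-q}$, with $\varphi_i(u,u')=\frac12u^\top A_iu+\psi_i(u')$. The matrices $A_1,\dots,A_n$ are symmetric, traceless and linearly independent.

A two-layer linear network on linearly independent inputs, such as one-hot states, satisfies this with $\psi=0$. One may add any centered 2-homogeneous branch with Lipschitz derivative, for example differences of squared ReLUs. The matrices $A_i$ may be arbitrarily small.

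Let $g=(\nabla_{a_x}\Phi,-\nabla_{a_y}\Phi)$, $J=Dh$ and $K=JJ^\top$. Then $F(z)=J(z)^\top g(h(z))$. The Gauss–Newton Jacobian is

$$\mathcal J(z)=J(z)^\top Dg(h(z))J(z).$$

Wherever $DF$ exists, $\|DF(z)-\mathcal J(z)\|\le M|g(h(z))|/\sqrt m$. As $m\to\infty$, the kernel $K(z_0)$ converges in probability to $K^0:=\mathbb E[D\varphi D\varphi^\top]\succ0$.

**Convergence Beyond the Threshold** For minimization, such guarantees are known for single neurons or data points (Ahn et al., 2023; Song & Yun, 2023; Gan, 2026) and near manifolds of flat minima (MacDonald et al., 2025; MacDonald & Vidal, 2026). They are also known for separable classification, where the curvature eventually vanishes (Wu et al., 2023; Cai et al., 2024). For games, Mokhtari et al. (2020) require stable step sizes, and Patel & Vlatakis-Gkaragkounis (2025) treat wide networks by keeping them near initialization. We know of no earlier global guarantee for minimax training of networks at arbitrary step sizes.

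Two of our tools have precedents in minimization. The decrease of the weight norm explains the catapult phase of the squared loss (Lewkowycz et al., 2020; Meltzer et al., 2023). Our determinant estimate extends the scalar imbalance recursion used by Ahn et al. (2023) and Gan (2026). Some growth restriction on the payoff is needed, since the squared loss diverges at large steps (Lewkowycz et al., 2020).

## 3 A GLOBAL SELF-STABILIZATION MECHANISM

**Assumption 3.1.** The map $g$ is continuous and $|g(a)|=o(|a|)$ as $|a|\to\infty$. There are $a^\star\in\mathbb R^n$, $\gamma\in(0,1]$ and $R\ge0$ such that $\langle g(a),a-a^\star\rangle\ge0$ for all $a$, and

$$\langle g(a),a-a^\star\rangle\ge\gamma|g(a)||a-a^\star|\quad\text{whenever }|a-a^\star|\ge R.$$

Along a trajectory, put

$$r_t=h(z_t)-a^\star,\quad e_t=h(w_t)-a^\star,\quad g_t=g(h(w_t)),\quad K_t=K(z_t),\quad p_t=\langle g_t,e_t\rangle.$$

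We call $p_t\ge0$ the *dissipation*. Let $\hat g_t$ be the output gradient used to form $w_t$. It equals $0$ for GDA, $g_{t-1}$ for OGDA (with $g_{-1}=0$), and $g(h(z_t))$ for EG. The mechanism has three stages.

**Stage 1: Energy Balance of the Outputs** Each step adds a discretization term $\omega_t$ to the squared distance from the solution set $\{h=a^\star\}$, and dissipation removes $2\eta p_t$. Subquadratic growth keeps this distance bounded. Hence $\omega_t$ and $2\eta p_t$ have the same long-run average.

**Stage 2: Loss of Weight Norm** The same $\omega_t$ is added to $|z_t|^2$. By Euler's identity, dissipation removes $4\eta p_t$ from $|z_t|^2$, up to a telescoping term. The net loss is $2\eta p_t$ per step.

**Stage 3: Protection Against Collapse** Because the $A_i$ are traceless, the covariance of the quadratic branch loses volume only at second order. A lower bound on its determinant and an upper bound on its trace keep $K_t$ nondegenerate.

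To state this precisely, let

$$\mathcal A_t=\sum_{s<t}|g_s|\big(|g_s|+|\hat g_s|\big),\qquad \mathcal W_t=\mathcal A_t+\sum_{s<t}|g_s||e_s|.$$

Let $U_t\in\mathbb R^{q\times m}$ hold the $u$-coordinates of $z_t$, and define the event

$$\Omega_G=\Big\{|z_0|^2\le2km,\ \ U_0U_0^\top\succeq\tfrac m2I,\ \ |r_0|\le G\Big\}.$$

The law of large numbers and Markov's inequality give $\mathbb P(\Omega_G)\ge1-(\mathbb E|\varphi|^2+|a^\star|^2)/G^2-o(1)$.

**Proposition 3.2 (Balance law).** *Suppose Assumptions 2.1 and 3.1 hold, and fix $\eta,\Gamma>0$. There are $\kappa,C_0>0$, depending only on $\varphi,\eta,\Gamma,\gamma$, with the following property. Fix $G>R$ such that $|g(a)|\le G/2$ for $|a-a^\star|\le C_0G$; every large $G$ qualifies. For large $m$, on $\Omega_G$, for each method in (1) and each $t$ with*

$$\mathcal A_t\le\Gamma m\quad\text{and}\quad\mathcal W_t\le m^{5/4},\tag{2}$$

*we have*

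$$|z_t|^2\le3km,\qquad K_t\succeq\kappa I,\qquad |r_t|,|e_t|\le C_0G,\qquad |g_t|,|\hat g_t|\le G,\tag{3}$$

$$|z_t|^2+2\eta\sum_{s<t}p_s=|z_0|^2+O\big(1+m^{-1/2}\mathcal W_t\big).\tag{4}$$

Appendix A contains the proof. Condition (2) is verified in the proofs of the theorems below, so it does not appear among their hypotheses.

## 4 CONVEX–CONCAVE GAMES: OGDA IS NEARLY STATIONARY OR AT THE EDGE

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Let $\Phi$ be $C^2$, Lipschitz and convex–concave, with a nonempty bounded set of saddle points, and let $a^\star$ be one of them. Fix $\eta>0$, $\tau\in(0,1)$ and an integer $N\ge1$, and put $T=Nm$. For large $m$, the following hold with probability at least $1-\tau$.*

1. *For GDA, OGDA and EG, the average $\bar a=\frac1T\sum_{t<T}h(w_t)$ satisfies, for every $a$,*
$$\Phi(\bar a_x,a_y)-\Phi(a_x,\bar a_y)\le\frac{k}{\eta N}+O(m^{-1/2})\,(1+|a-a^\star|).$$
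2. *For OGDA, with $C$ depending only on $\Phi,\varphi,\eta$,*
$$\frac1T\sum_{t=1}^{T}\big|F(w_{t+1})-F(w_t)+F(w_{t-1})\big|^2\le\frac{C}{\sqrt N}.$$
3. *For OGDA, if $N\ge N_0(\Phi,\varphi,\eta,\tau)$, then all but at most $\tau T$ of the times $t<T$ satisfy*
$$|F(w_t)|\le\tau\qquad\text{or}\qquad\operatorname{dist}\Big(\frac{i}{\sqrt3\,\eta},\ \mathrm{eig}\,\mathcal J(w_t)\Big)\le\tau.$$

Appendix B contains the proof. Solutions of $F_{t+1}-F_t+F_{t-1}=0$ satisfy $F_{t+3}=-F_t$. Part 2 therefore says that any oscillation that persists has period six. Part 3 places it on the stability boundary, at the point where Anonymous (2027) observe OGDA in their Rock-Paper-Scissors experiment. The theorem does not decide which alternative occurs, and it does not assert that the boundary eigenvalue is dominant.

No strict monotonicity is required. For example, for invertible $A$, mollify

$$\max_{|\alpha|\le1}\min_{|\alpha'|\le1}\big[\langle\alpha,a_x\rangle+\langle\alpha',a_y\rangle-\langle\alpha',A^{-1}\alpha\rangle\big]$$

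with a narrow radial kernel. The result is an admissible payoff that equals $a_x^\top Aa_y$ near the origin.

The network is essential. With $h(z)=z$, $\Phi(a)=\sqrt{1+a^2}$ and $\eta>2/3$, the OGDA recursion has a nonzero two-cycle along which the Jacobian is real.

## 5 LAST-ITERATE CONVERGENCE TO THE EDGE

### 5.1 Convergence at Every Step Size

**Assumption 5.1 (Sector condition).** Assumption 3.1 holds with $R=0$, the map $g$ vanishes only at $a^\star$, and $|g(a)|\le\ell|a-a^\star|$ for some $\ell$.

This allows arbitrarily strong rotation, since $\gamma$ may be small, and it does not require convexity. It holds for every payoff in Theorem 4.1 for which $Dg(a^\star)$ has positive definite symmetric part. Indeed, writing $e=a-a^\star$, monotonicity along rays then gives $\langle g,e\rangle\ge c|e|\min\{|e|,1\}$, while $|g|\le C\min\{|e|,1\}$.

**Theorem 5.2.** *Suppose Assumptions 2.1 and 5.1 hold, and fix $\eta>0$ and $\tau\in(0,1)$. For large $m$, with probability at least $1-\tau$, the iterates $z_t$ and $w_t$ of GDA or OGDA converge to a point $z_\infty$ with $h(z_\infty)=a^\star$, and*

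$$2\eta\sum_{t=0}^\infty p_t=|z_0|^2-|z_\infty|^2+O(\sqrt m).$$

The proof is in Appendix C.1. When $a^\star$ is a saddle point of $\Phi$, the limit is a global Nash equilibrium of $f$.

### 5.2 Where Does Training End?

Let $Q$ be any strongly convex–strongly concave quadratic form. Its saddle gradient is $e\mapsto Be$, where $\mu:=\lambda_{\min}\big(\frac12(B+B^\top)\big)>0$. For $\nu>0$, define the *tempered game*

$$\Phi_\nu(a)=\chi(|a-a^\star|)\,Q(a-a^\star),\qquad\chi(s)=(1+s^2)^{-\nu/2}.\tag{5}$$

It has the saddle point $a^\star$, and it tends locally uniformly to the quadratic game as $\nu\to0$. At an equilibrium with kernel $K\succ0$, the nonzero eigenvalues of $DF$ are those of $KB$. They have positive real part, because $KB$ is similar to $K^{1/2}BK^{1/2}$.

Each ray in the open right half-plane leaves the stability region exactly once, at a radius $\varrho(\theta)/\eta$ (Lemma C.1). Define the *sharpness ratio*

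$$\mathcal S(K)=\max_{\lambda\in\mathrm{eig}(KB)}\frac{\eta|\lambda|}{\varrho(\arg\lambda)}.$$

Thus $\mathcal S(K)=1$ exactly when the spectrum lies in the stability region and its dominant eigenvalue lies on the boundary.

To exclude convergence along the stable manifold of an unstable equilibrium, we allow small relative noise. In (1) we replace $F(w_t)$ by $J(w_t)^\top g_t$, where now

$$g_t=g(h(w_t))+\delta_t\,|g(h(w_t))|\,\zeta_t.\tag{6}$$

The $\zeta_t$ are independent of each other and of $z_0$, and uniform in the unit ball. The sequence $\delta_t\in[0,1/m]$ is deterministic and tends to zero. Taking $\delta_t\equiv0$ gives the exact method.

**Theorem 5.3.** *Suppose Assumption 2.1 holds. Run GDA or OGDA on (5) with any step size for which $\mathcal S(K^0)>1$, and fix $\tau\in(0,1)$. There is $\nu_0>0$ such that, for each $\nu\in(0,\nu_0]$ and large $m$, the following hold with probability at least $1-\tau$.*

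1. *The iterates converge to a Nash equilibrium $z_\infty$.*
2. *$\mathcal S(K_t)>1$ for $t\le cm$, where $c>0$ is independent of $m$, and $\mathcal S(K_t)\ge1-\tau$ for all $t$.*
3. *If every $\delta_t$ is positive, however small, then $1-\tau\le\mathcal S(K(z_\infty))\le1$.*

The proof is in Appendix C.2. The initial ratio may be arbitrarily large, and all $n$ eigenvalues may start outside the stability region.

## 6 THE REAL AXIS IS THE ONLY OBSTRUCTION FOR EG IN TEMPERED GAMES

Dissipation is measured at the look-ahead point $w_t$. If $\eta F(z_t)$ carries $z_t$ exactly onto a solution, then EG stops although $z_t$ is not a solution. In output space this requires $r\approx\eta Kg(a^\star+r)$, which forces an eigenvalue of $\eta KB$ to lie near $[1,\infty)$. Such spurious fixed points are familiar for Runge–Kutta schemes (Iserles, 1990).

**Theorem 6.1.** *Suppose Assumption 2.1 holds. Run EG on (5) with $\mathcal S(K^0)>1$, and fix $\tau\in(0,1)$.*

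1. *For all sufficiently small $\nu>0$ and then large $m$, the following holds with probability at least $1-\tau$. Either $\operatorname{dist}(\mathrm{eig}(\eta K_tB),[1,\infty))<\tau$ at some time $t$, or all conclusions of Theorem 5.3 hold for EG.*
2. *Let $n=1$ and $Q(e)=e^2/2$, so that there is only a minimizing player and $\lambda:=\eta K^0>1$. Let $0<\nu\le1/(5\lambda^2)$, and let $r_\star$ be the unique positive solution of $\lambda g(a^\star+r)=r$. For large $m$, with probability at least $1-\tau$, exact EG converges to a point $z_\infty$ with*
$$\big||h(z_\infty)-a^\star|-r_\star\big|\le\tau,\qquad|K(z_\infty)-K^0|\le\tau,$$
*while $h(w_t)\to a^\star$.*

Appendix D contains the proof. In part 2 the kernel barely changes, and the final error $r_\star$ tends to infinity as $\nu\to0$. On the same problem, for small $\nu$ and with the noise (6), OGDA finds a solution with $\eta K(z_\infty)$ close to $2/3$. This proves, for tempered games, the contrast between the two methods reported by Anonymous (2027).

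## 7 CONCLUSION

For the wide networks of Assumption 2.1, self-stabilization follows from a balance between weight norm and dissipation. In the convex–concave games of Theorem 4.1, this leaves OGDA nearly stationary or at the imaginary edge for most steps. Under a sector condition it gives last-iterate convergence at every step size. In tempered quadratic games it locates the limit at the edge and identifies the real axis as the only obstruction for EG.

**Limitation and Future Work** Our lower bound on the kernel is exponentially small in $\eta^2\Gamma$, so the required widths are not practical. The assumptions exclude ReLU networks and the softmax payoffs used by Anonymous (2027). We analyze recovery from instability and do not prove progressive sharpening. Theorem 4.1 covers $Nm$ steps, and the infinite-time behavior without a sector condition remains open.

## A PROOFS FOR SECTION 3

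Put $\varepsilon=m^{-1/2}$. Summing over neurons shows that $J$ is $M\varepsilon$-Lipschitz. Since $J(0)=0$, we have $\|J\|\le H:=2M\sqrt k$ on the ball $\mathbb B=\{|z|^2\le4km\}$. Euler's identity gives $J(z)z=2h(z)$.

This appendix uses only three properties of $g_t$:

- $p_t\ge0$;
- $p_t\ge\gamma|g_t||e_t|$ when $|e_t|\ge R$;
- $|g_t|\le2|g(h(w_t))|$.

When $R=0$, it therefore also applies to the noisy gradients (6), with $\gamma$ halved.

### A.1 A Lower Bound on the Kernel

**Lemma A.1.** *There is $\kappa=\kappa(\varphi,\eta,\Gamma)>0$ such that the following holds for each $G$ and large $m$. On $\Omega_G$, if $|g_s|,|\hat g_s|\le G$ for $s<t$, $\mathcal A_t\le\Gamma m$ and $z_t\in\mathbb B$, then $K_t\succeq\kappa I$.*

*Proof.* Write $A(\xi)=\sum_i\xi_iA_i$ and $\alpha=\max_{|\xi|=1}\|A(\xi)\|$. Let $\tilde U_s$ hold the $u$-coordinates of $w_s$, so that $U_{s+1}=U_s-\eta\varepsilon A(g_s)\tilde U_s$. We claim that for $s<t$,

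$$\tilde U_s=(I+E_s)U_s,\qquad\|E_s\|\le4\eta\varepsilon\alpha|\hat g_s|\le1.$$

Given the claim at time $s$, we have $U_{s+1}=(I-Y_s)U_s$, where

$$Y_s=\eta\varepsilon A(g_s)(I+E_s),\qquad\|Y_s\|\le2\eta\varepsilon\alpha|g_s|\le\tfrac12.$$

For GDA take $E_s=0$, and for EG take $E_s=-\eta\varepsilon A(\hat g_s)$. For OGDA, $E_0=0$ and $\tilde U_{s+1}=U_{s+1}-Y_sU_s$. Hence $E_{s+1}=-Y_s(I-Y_s)^{-1}$, and the claim follows by induction.

The logarithmic series gives $\log\det(I-Y_s)\ge-\operatorname{tr}Y_s-q\|Y_s\|^2$. Since $\operatorname{tr}A(g_s)=0$, we obtain

$$\log\det(I-Y_s)\ge-4q\eta^2\alpha^2|g_s|\big(|g_s|+|\hat g_s|\big)/m.$$

Thus $\Sigma_t=U_tU_t^\top/m$ has determinant at least $2^{-q}e^{-8q\eta^2\alpha^2\Gamma}$ and trace at most $4k$. It follows that

$$\lambda_{\min}(\Sigma_t)\ge2^{-q}(4k)^{1-q}e^{-8q\eta^2\alpha^2\Gamma}.$$

Finally,

$$\xi^\top K_t\xi\ge\operatorname{tr}\big(A(\xi)\Sigma_tA(\xi)\big)\ge\lambda_{\min}(\Sigma_t)\|A(\xi)\|_F^2,$$

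and $\min_{|\xi|=1}\|A(\xi)\|_F>0$ by linear independence. ∎

### A.2 One-Step Identities

Define

$$\xi_t=K_t^{-1}r_t,\qquad d_t=J(z_t)^\top\xi_t,\qquad v_t=z_t-w_t,\qquad\Delta_t=z_{t+1}-z_t,$$

$$\omega_t=2\langle v_t,\Delta_t\rangle+|\Delta_t|^2,\qquad\sigma_t=|e_t|+|g_t|+|\hat g_t|.$$

The vector $d_t$ is the linearized displacement from the solution set. It satisfies $J(z_t)d_t=r_t$ and $|d_t|^2=r_t^\top K_t^{-1}r_t$. Note that $\mathcal W_t=\sum_{s<t}|g_s|\sigma_s$.

**Lemma A.2.** *Suppose that $z_t,w_t,z_{t+1}\in\mathbb B$, that $K_t,K_{t+1}\succeq\kappa I$, that $|v_t|\le\eta H|\hat g_t|$, and that $\sigma_t=O(1)$. Then*

$$\xi_{t+1}-\xi_t=-\eta g_t+O(\varepsilon|g_t|\sigma_t),\qquad d_{t+1}-d_t=\Delta_t+O(\varepsilon|g_t|\sigma_t),\tag{7}$$

$$|d_{t+1}|^2-|d_t|^2=-2\eta p_t+\omega_t+O(\varepsilon|g_t|\sigma_t).\tag{8}$$

*Moreover, $V_t=|z_t|^2-|d_t|^2-4\langle a^\star,\xi_t\rangle$ satisfies*

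$$V_{t+1}-V_t=-2\eta p_t+O(\varepsilon|g_t|\sigma_t).\tag{9}$$

*Proof.* We have $\Delta_t=-\eta J(w_t)^\top g_t=O(|g_t|)$, and $v_t,r_t,r_{t+1},\xi_t,d_t$ are all $O(\sigma_t)$. Also $J(w_t)-J(z_t)=O(\varepsilon\sigma_t)$. Taylor's formula gives

$$r_{t+1}-r_t=-\eta K_tg_t+O(\varepsilon|g_t|\sigma_t).$$

Both $J$ and $K^{-1}$ change by $O(\varepsilon|g_t|)$ between $z_t$ and $z_{t+1}$. Multiplying first by $K^{-1}$ and then by $J^\top$ proves (7).

Next,

$$J(w_t)d_t=r_t+O(\varepsilon\sigma_t^2)=e_t+J(w_t)v_t+O(\varepsilon\sigma_t^2).$$

Taking the inner product with $-\eta g_t$ yields

$$\langle d_t,\Delta_t\rangle=-\eta p_t+\langle v_t,\Delta_t\rangle+O(\varepsilon|g_t|\sigma_t).$$

Expanding $|d_{t+1}|^2$ by (7) now proves (8). This is a curved version of the usual regret identity (Zinkevich, 2003).

Euler's identity gives, exactly,

$$|z_{t+1}|^2-|z_t|^2=2\langle w_t,\Delta_t\rangle+\omega_t=-4\eta p_t-4\eta\langle g_t,a^\star\rangle+\omega_t.$$

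Subtracting (8) cancels $\omega_t$, and (7) cancels the term in $a^\star$. This proves (9). ∎

### A.3 Proof of Proposition 3.2

Take $\kappa$ from Lemma A.1, and set

$$b=\max\{1,2\eta H^2/\gamma\},\qquad C_0=2bH/\sqrt\kappa+\eta H^2.$$

The sums in (2) are nondecreasing, so (2) also holds at all earlier times. We prove by induction that (4) holds, together with

$$|z_t|^2\le3km,\qquad K_t\succeq\kappa I,\qquad|d_t|\le2bG/\sqrt\kappa.\tag{10}$$

At $t=0$ these follow from $\Omega_G$ and Lemma A.1.

If (10) holds up to time $t$, the remaining bounds at time $t$ follow in this order:

1. $|r_t|\le H|d_t|\le C_0G$.
2. $|\hat g_t|\le G$ for each method, so $|v_t|\le\eta H|\hat g_t|$ and $w_t\in\mathbb B$.
3. $|e_t|\le H|d_t|+\eta H^2G\le C_0G$, so $|g_t|\le G$.
4. $|\Delta_t|\le\eta H|g_t|$, so $z_{t+1}\in\mathbb B$.

Now suppose that (2) holds at time $t+1$. Lemma A.1 gives $K_{t+1}\succeq\kappa I$, so Lemma A.2 applies. Note that $\omega_t\le3\eta^2H^2G|g_t|$.

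If $|e_t|\ge bG$, then $|e_t|\ge R$, and for large $m$ identity (8) gives

$$|d_{t+1}|^2-|d_t|^2\le|g_t|\big(-2\eta\gamma bG+3\eta^2H^2G+O(\varepsilon)\big)\le0.$$

Otherwise $|r_{t+1}|\le(b+2\eta H^2)G\le2bG$. In both cases $|d_{t+1}|\le2bG/\sqrt\kappa$.

It follows that $V_s=|z_s|^2+O(1)$ for $s\le t+1$. Summing (9) proves (4) at time $t+1$. Since $p_s\ge0$, we get $|z_{t+1}|^2\le2km+O(m^{3/4})\le3km$, which closes the induction. ∎

## B PROOFS FOR SECTION 4

Here $g$ is monotone, $C^1$ and bounded, say $|g|\le L$. Its zeros are the saddle points of $\Phi$.

**Lemma B.1.** *There are $R,c>0$ such that $\langle g(a),a-a^\star\rangle\ge c|a-a^\star|$ whenever $|a-a^\star|\ge R$. In particular, Assumption 3.1 holds.*

*Proof.* For a unit vector $u$, the function $s\mapsto\langle g(a^\star+su),u\rangle$ is nonnegative and nondecreasing on $s\ge0$. By compactness, it suffices to find one radius at which it is positive for every $u$.

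Suppose there is none. Then there are $s_j\to\infty$ and unit vectors $u_j\to u$ with $\langle g(a^\star+s_ju_j),u_j\rangle=0$. Apply monotonicity to $a^\star+s_ju_j$ and an arbitrary $a$, and divide by $s_j$. In the limit, $\langle g(a),u\rangle\le0$.

Hence each $a'=a^\star+su$ with $s\ge0$ satisfies $\langle g(a),a-a'\rangle\ge0$ for all $a$. Taking $a=a'-\theta g(a')$ and letting $\theta\downarrow0$ gives $g(a')=0$. This contradicts boundedness of the saddle set. ∎

*Proof of Theorem 4.1.* Choose $G>\max\{R,2L\}$ so that $\mathbb P(\Omega_G)\ge1-\tau$ for large $m$, and take $\Gamma=4L^2N$. For $t\le2T$ we have $\mathcal A_t\le\Gamma m$. Inductively, (3) gives $\mathcal W_t=O(m)$. Thus Proposition 3.2 applies for all $t\le2T$.

A bar denotes the average over $t<T$. Equations (4) and (7) give

$$\bar p\le\frac{k}{\eta N}+O(\varepsilon),\qquad|\bar g|=O(\varepsilon).\tag{11}$$

Below, $C$ denotes constants that depend only on $\Phi,\varphi,\eta$. The $O(\varepsilon)$ terms may also depend on $N$ and $\tau$, and they vanish as $m\to\infty$.

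**Part 1.** Convexity, concavity and Jensen's inequality give

$$\Phi(\bar a_x,a_y)-\Phi(a_x,\bar a_y)\le\frac1T\sum_{t<T}\langle g_t,h(w_t)-a\rangle=\bar p+\langle\bar g,a^\star-a\rangle.$$

Now apply (11).

**Part 2.** Put

$$D_{ts}=\langle g_t-g_s,e_t-e_s\rangle=p_t+p_s-\langle g_t,e_s\rangle-\langle g_s,e_t\rangle.$$

The matrix $(D_{ts})_{t,s<T}$ has nonnegative entries by monotonicity, and its rank is at most $2n+2$. By (11), its entries sum to

$$2T^2\big(\bar p-\langle\bar g,\bar e\rangle\big)\le CT^2/N.$$

We use the low rank to pass from typical pairs of times to consecutive ones.

Call $t$ *bad* if $|e_t|>R$. By Lemma B.1 and (11), there are at most $CT/N$ bad times. Let $D'$ be the matrix obtained by setting the bad rows and columns to zero. Its entries lie in $[0,4LR]$, so $\|D'\|_F^2\le CT^2/N$. The sum of its superdiagonal is the trace of its product with a shift matrix of norm one, and is therefore at most its nuclear norm. Hence

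$$\sum_tD'_{t,t+1}\le\sqrt{2n+2}\,\|D'\|_F\le CT/\sqrt N.$$

At every time, $|e_{t+1}-e_t|\le3\eta H^2L$, so $D_{t,t+1}\le C$. Restoring the bad times gives

$$\frac1T\sum_{t<T}D_{t,t+1}\le C/\sqrt N.\tag{12}$$

Write $F_t=F(w_t)$, and let $c_j$ be the average of $\langle F_t,F_{t+j}\rangle$. Shifting the time index changes these averages by $O(1/T)$. Since $J$ changes by $O(\varepsilon)$ in one step,

$$D_{t,t+1}=-\eta\langle F_{t+1}-F_t,\,2F_t-F_{t-1}\rangle+O(\varepsilon).$$

Its average is $\eta(2c_0-3c_1+c_2)+O(\varepsilon)$.

For OGDA, $\omega_t=\eta^2(|F_t|^2-2\langle F_{t-1},F_t\rangle)$. Summing (8) therefore gives $\bar p=\frac\eta2(c_0-2c_1)+O(\varepsilon)$. Subtracting the two averages, we obtain

$$\frac1T\sum_{t<T}D_{t,t+1}-\bar p=\frac\eta2(3c_0-4c_1+2c_2)+O(\varepsilon)=\frac{\eta}{2T}\sum_{t=1}^T|F_{t+1}-F_t+F_{t-1}|^2+O(\varepsilon).$$

Since $\bar p\ge0$, part 2 follows from (12).

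**Part 3.** Let $\delta=N^{-1/4}$. By part 2, (12) and Markov's inequality, all but $C\delta T$ of the times $t<T$ are not bad, satisfy $t\ge2$, and have

$$D_{s,s+1}\le\delta,\qquad|F_{s+1}-F_s+F_{s-1}|^2\le\delta\qquad(s=t-1,\,t).\tag{13}$$

Fix such a time. We write $\approx$ for equality up to an error that tends to zero, uniformly in $t$, as first $m\to\infty$ and then $N\to\infty$.

Let $a=h(w_t)$ and $a'=h(w_{t\pm1})$. These points lie in a ball that does not depend on $N$. For a unit vector $u$ and $\theta>0$, monotonicity gives

$$0\le\langle g(a')-g(a+\theta u),\,a'-a-\theta u\rangle\le\delta-\theta\big\langle g(a')-g(a)+Dg(a)^\top(a'-a),\,u\big\rangle+o(\theta),$$

where $o(\theta)$ is uniform on that ball. Taking $\theta=\sqrt\delta$ yields

$$g(a')-g(a)\approx-Dg(a)^\top(a'-a).$$

With $X=\eta\mathcal J(w_t)^\top$, which has norm at most $C$, it follows that

$$F_t-F_{t-1}\approx X(2F_{t-1}-F_{t-2}),\qquad F_{t+1}-F_t\approx X(2F_t-F_{t-1}).$$

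Eliminating $F_{t-2}$ and $F_{t+1}$ by (13) gives

$$F_t-F_{t-1}\approx X(F_{t-1}+F_t),\qquad-F_{t-1}\approx X(2F_t-F_{t-1}).$$

The sum of these relations is $3XF_t\approx F_t-2F_{t-1}$. Their difference is $X(F_t-2F_{t-1})\approx-F_t$. Therefore

$$(I+3X^2)F_t\approx0.$$

The range of $J(w_t)^\top$ has dimension at most $n$, contains $F_t$, and is invariant under $X$. If $|F_t|>\tau$, the restriction of $I+3X^2$ to this space has bounded norm and a singular value $\approx0$. Its determinant is then $\approx0$. Hence $\mathcal J(w_t)$ has an eigenvalue $\lambda$ with $1+3\eta^2\lambda^2\approx0$. The spectrum is closed under conjugation, so part 3 follows for large $N$. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5.2

We allow the noise (6), after halving $\gamma$ and doubling $\ell$. For use in Appendix D, we also allow trajectories of EG along which, for a fixed $\Lambda\ge1$, the bounds (3) at any time $t$ imply

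$$|\hat g_t|\le\Lambda|g_t|.\tag{14}$$

For GDA and OGDA put $\Lambda=1$. Set

$$\Gamma=1+\frac{2(1+\Lambda)\ell k}{\gamma\eta}.$$

Choose an admissible $G$ in Proposition 3.2 with $\mathbb P(\Omega_G)\ge1-\tau$ for large $m$, and work on $\Omega_G$.

Suppose that (2) holds at time $t$. Then (4) gives $\sum_{s<t}p_s\le2km/\eta$. The sector condition gives $|g_s||e_s|\le p_s/\gamma$ and $|g_s|^2\le\ell p_s/\gamma$. Using Cauchy–Schwarz for OGDA and (14) for EG, we get

$$\mathcal A_t\le(1+\Lambda)\sum_{s<t}|g_s|^2\le(\Gamma-1)m,\qquad\mathcal W_t=O(m).$$

By (3), one more step adds $O(1)$ to each sum. Hence (2) holds at time $t+1$, and by induction at all times.

Thus $\sum_t|g_t||e_t|<\infty$. The residuals $e_t$ are bounded, $|g_t|\ge\frac12|g(h(w_t))|$, and $g$ is continuous with the single zero $a^\star$. It follows that $e_t\to0$. Then $g_t,\hat g_t,v_t,r_t$ and $d_t$ all tend to zero.

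By (7), the increments of $z_t-d_t$ are $O(\varepsilon|g_t|\sigma_t)$, and these are summable. Hence $z_t$ and $w_t$ converge to a common point $z_\infty$, and $h(z_\infty)=a^\star$. Letting $t\to\infty$ in (4) gives the stated identity. ∎

### C.2 Proof of Theorem 5.3

**Lemma C.1.** *For each of the three methods there is a continuous function $\varrho:(-\frac\pi2,\frac\pi2)\to(0,\infty)$ with the following property. At $\eta\lambda=re^{i\theta}$, all multipliers have modulus less than one if $0<r<\varrho(\theta)$, and some multiplier has modulus greater than one if $r>\varrho(\theta)$.*

*Proof.* Fix $\theta$ and let $c=\cos\theta>0$. Each method is strictly stable for small $r$ and strictly unstable for large $r$. It therefore suffices to show that exactly one $r>0$ gives a multiplier on the unit circle. Continuity of $\varrho$ then follows from continuity of the spectral radius.

For GDA that radius is $r=2c$.

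For EG, the squared modulus of the multiplier is $1+rP(r)$, where

$$P(r)=r^3-2cr^2+(4c^2-1)r-2c.$$

If $c^2>3/8$, then $P'>0$ everywhere. Otherwise $P(r)\le r/2-2c<0$ on $[0,2c]$, and $P(r)/r$ is strictly increasing on $[2c,\infty)$. In both cases $P$ has one positive root.

For OGDA, a multiplier $e^{i\alpha}$ with $\lambda\ne0$ requires $\alpha\in(0,2\pi)$ and

$$\frac1{\eta\lambda}=\frac{1-2\cos\alpha}{2}+\frac i2\cot\frac\alpha2\,(3-2\cos\alpha).$$

The real part is positive exactly when $\alpha\in(\frac\pi3,\frac{5\pi}3)$. The ratio of imaginary to real part is $\cot\frac\alpha2\,\big(1+\frac2{1-2\cos\alpha}\big)$. It decreases strictly from $+\infty$ to $0$ on $(\frac\pi3,\pi]$, and it is odd about $\pi$. So each ray is met once. ∎

In particular, $\mathcal S$ is continuous on positive definite matrices.

**Part 1.** Differentiate (5) and use $|Q(e)|\le\frac12\|B\||e|^2$. This gives

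$$|g(a^\star+e)-\chi(|e|)Be|\le\tfrac\nu2\|B\|\,\chi(|e|)|e|.\tag{15}$$

For $\nu\le\mu/\|B\|$ it follows that

$$\langle g,e\rangle\ge\tfrac\mu2\chi(|e|)|e|^2,\qquad|g|\le2\|B\|\,\chi(|e|)|e|.\tag{16}$$

Thus Assumption 5.1 holds with $\gamma$ and $\ell$ independent of $\nu$. The constants $\Gamma,\kappa,C_0$ used in Appendix C.1 are then independent of $\nu$ as well.

Put $s_0=\min\{\frac12,(4\|B\|C_0)^{-1}\}$, and define $G$ by $\chi(C_0G)=s_0$. Since $s\chi(s)$ is increasing, (16) shows that this $G$ is admissible. Moreover $G\to\infty$ as $\nu\to0$. For small $\nu$ and large $m$, we may therefore work on the event that $\Omega_G$ holds and $\mathcal S(K_0)\ge\frac12(1+\mathcal S(K^0))$. This event has probability at least $1-\tau$.

Appendix C.1 now proves part 1, and gives (3) at all times.

**Part 2.** By (7), $|z_t-z_0|=O(1+\varepsilon t)$. Hence $\|K_t-K_0\|=O(\varepsilon+t/m)$. The function $\mathcal S$ is uniformly continuous on $\{\kappa I\preceq K\preceq H^2I\}$, so $\mathcal S(K_t)>1$ for $t\le cm$.

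For the lower bound, let $X_t=r_t$ for GDA and EG. For OGDA let $X_t=(r_t,e_t)$, with norm $\max\{|r_t|,|e_t|\}$. With a constant kernel $K$ and $g=Be$, the state $X_t$ would evolve by the matrix $\mathsf T(K)$, which for GDA, EG and OGDA respectively equals

$$I-\eta KB,\qquad I-\eta KB+(\eta KB)^2,\qquad\begin{pmatrix}I&-\eta KB\\ I&-2\eta KB\end{pmatrix}.$$

Let

$$\mathcal K=\{K:\ \kappa I\preceq K\preceq H^2I,\ \ \mathcal S(K)\le1-\tau/2\}.$$

By Lemma C.1, the matrices $\mathsf T(sK)$ with $K\in\mathcal K$ and $s\in[s_0,1]$ form a compact family with spectral radius below one. Cauchy's formula for matrix powers then gives an integer $j$, independent of $\nu$, such that $\|\mathsf T(sK)^j\|\le\frac14$ on the whole family.

We claim that, for small $\nu$ and large $m$,

$$K_t\in\mathcal K\quad\Longrightarrow\quad|X_{t+j}|\le\tfrac12|X_t|.\tag{17}$$

We may assume $X_t\neq0$. Put $s=\chi(|X_t|)$, which lies in $[s_0,1]$ by (3). Because $|g|\le\ell|e|$, every residual $e$ queried during the next $j$ steps satisfies $|e|\le C|X_t|$. Here and below, $C$ is independent of $\nu$ and $m$. Since $|r\chi'(r)|\le\nu$,

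$$|\chi(|e|)-s|\,|e|\le\nu|e|\,\big|\log(|e|/|X_t|)\big|\le C\nu|X_t|.$$

By (15) and (6), each gradient queried in this window equals $sBe$ up to an error of at most $C(\nu+1/m)|X_t|$. Throughout the window, $J=J(z_t)+O(\varepsilon)$. Therefore

$$|X_{t+j}-\mathsf T(sK_t)^jX_t|\le\big(C\nu+O(\varepsilon)\big)|X_t|.$$

Choosing first $\nu$ and then $m$ proves (17).

Now suppose that $\mathcal S(K_{t_1})<1-\tau$. Let $t_0<t_1$ be the last earlier time with $\mathcal S(K_{t_0})>1-\tau/2$. By (17), the residuals decay geometrically between $t_0+1$ and $t_1$, so

$$\sum_{t_0\le t<t_1}|g_t|=O(1).$$

Hence $\|K_{t_1}-K_{t_0}\|=O(\varepsilon)$. For large $m$ this contradicts the uniform continuity of $\mathcal S$.

**Part 3.** We use the cone argument behind the stable manifold theorem; see Pemantle (1990) for a related nonconvergence result. The argument covers all three methods.

*The noise does not vanish.* Almost surely $r_0\ne0$, because the quadratic branch contributes an independent nonconstant polynomial in Gaussian variables. Suppose $e_t\ne0$. Changing $\zeta_t$ by a vector $\zeta\neq0$ changes $r_{t+1}$ by

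$$-\eta\delta_t|g(h(w_t))|\,\big(K_t+O(\varepsilon)\big)\zeta\ne0.$$

For OGDA the same holds for $e_{t+1}$, with $2\eta$ in place of $\eta$. So at most one value of $\zeta_t$ makes either residual vanish. For GDA and OGDA it follows that almost surely $e_t\ne0$ for all $t$. For EG the same conclusion follows from (14), which shows that $r_t\ne0$ implies $e_t\ne0$.

*The noise reaches an unstable direction.* Let $Z_t=z_t$, or $Z_t=(z_t,w_t)$ for OGDA. The update has the form

$$Z_{t+1}=\Psi(Z_t)-\eta\delta_t|g(h(w_t))|\,\mathsf N(Z_t)\zeta_t.$$

Here $\Psi$ is the exact update and $\mathsf N\zeta=J(w_t)^\top\zeta$. For OGDA, $\mathsf N\zeta=(J(w_t)^\top\zeta,\,2J(w_t)^\top\zeta)$.

Fix $\bar z$ with $h(\bar z)=a^\star$, $K(\bar z)\succ0$ and $\mathcal S(K(\bar z))>1$, and let $\bar Z$ be the corresponding fixed point. Since $J$ is Lipschitz and $g(a^\star)=0$,

$$F(z')-F(z)=\mathcal J(\bar z)(z'-z)+o(|z'-z|)\qquad\text{as }z,z'\to\bar z.$$

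Thus $\Psi$ differs from its linearization $\mathcal L$ by a map whose Lipschitz constant is arbitrarily small near $\bar Z$. Let $\Pi$ be the spectral projector of $\mathcal L$ for the eigenvalues outside the closed unit disk.

By Lemma C.1, $\mathcal J(\bar z)$ has an unstable eigenvalue $\lambda$. Its eigenvector $u$ lies in the complexified range of $J(\bar z)^\top$. For GDA and EG, $\Pi u=u$. For OGDA, $\mathcal L$ acts on the plane spanned by $(u,0)$ and $(0,u)$ as

$$\begin{pmatrix}1&-\eta\lambda\\1&-2\eta\lambda\end{pmatrix}.$$

The vector $(1,2)$ and its image have determinant $-1$, so they span this plane. Hence $\Pi(u,2u)\ne0$. In every case, taking real or imaginary parts gives $\bar\zeta\in\mathbb R^n$ with $\Pi\mathsf N(\bar Z)\bar\zeta\ne0$.

*Unstable limits have probability zero.* Choose $\alpha>0$ and norms on the range and kernel of $\Pi$ so that $\mathcal L$ expands the range by at least $1+3\alpha$ and has norm at most $1+\alpha$ on the kernel. Use the maximum of the two norms on the whole space. Rescale the first norm so that $\mathsf N(\bar Z)\bar\zeta$ lies in the interior of the cone

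$$\mathcal C=\{v:\ |\Pi v|\ge|(I-\Pi)v|\}.$$

Since $\delta_t\to0$, there are a bounded neighborhood $\mathcal U$ of $\bar Z$ and a time $t_2$ with two properties. First, $\mathsf N(Z)\bar\zeta\in\mathcal C\setminus\{0\}$ for $Z\in\mathcal U$. Second, for $t\ge t_2$ the noisy update differs from $\mathcal L$ on $\mathcal U$ by an $\alpha$-Lipschitz map.

Consider two trajectories in $\mathcal U$ that are driven by the same noise. If their difference lies in $\mathcal C\setminus\{0\}$, it stays in $\mathcal C$ and grows by a factor of at least $1+2\alpha$ per step. So they cannot both remain in $\mathcal U$ forever.

Fix $t\ge t_2$ and condition on all randomness except $\zeta_t$, with $Z_t\in\mathcal U$ and $e_t\ne0$. On each line parallel to $\bar\zeta$, at most one value of $\zeta_t$ keeps the trajectory in $\mathcal U$ from then on. By Fubini's theorem, this event has probability zero.

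Countably many such neighborhoods cover all the unstable equilibria. A union over these neighborhoods and over $t$ shows that almost surely $\mathcal S(K(z_\infty))\le1$. Part 2 supplies the lower bound. ∎

## D PROOFS FOR SECTION 6

### D.1 Proof of Theorem 6.1, Part 1

Suppose that $\mathrm{eig}(\eta K_tB)$ stays at distance at least $\tau$ from $[1,\infty)$ for all $t$. It suffices to verify (14) with $\Lambda$ independent of $\nu$ and $\kappa$. Appendix C then applies to EG.

Assume (3) at time $t$, and put $b=\eta H^2\|B\|$. Let $s\in(0,1]$ and $\lambda'\in\mathrm{eig}(\eta K_tB)$. If $s\le1/(2b)$, then $|1-s\lambda'|\ge\frac12$. Otherwise,

$$|1-s\lambda'|=s\,|s^{-1}-\lambda'|\ge\tau/(2b).$$

So $I-s\eta K_tB$ has norm at most $1+b$ and determinant bounded away from zero. Its smallest singular value is therefore at least $2c$, where $c\in(0,1]$ depends only on $n,b,\tau$.

Taylor's formula and (15) give

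$$\big|e_t-\big(I-\chi(|r_t|)\,\eta K_tB\big)r_t\big|\le\big(\nu b/2+O(\varepsilon)\big)|r_t|.$$

For small $\nu$ and large $m$, it follows that $|e_t|\ge c|r_t|$. The function $s\chi(s)$ is increasing and $\chi$ is decreasing. Hence (16) yields

$$|\hat g_t|\le2\|B\|\,\chi(|r_t|)|r_t|\le\frac{2\|B\|}{c}\,\chi(|e_t|)|e_t|\le\frac{8\|B\|}{c\mu}\,|g_t|.$$

This is (14). ∎

### D.2 Proof of Theorem 6.1, Part 2

Regard $g$ as a function of the residual. Then $g(r)=r\vartheta(r)$, where

$$\vartheta(r)=\chi(|r|)\Big(1-\frac\nu2\,\frac{r^2}{1+r^2}\Big).$$

The function $\vartheta$ is even. On $(0,\infty)$ it has negative derivative and decreases from $1$ to $0$, so $r_\star$ is well defined. Direct differentiation gives $0\le-r\vartheta'(r)\le2\nu\chi(|r|)$, and hence $0<g'\le\vartheta\le1$.

**The constant-kernel map.** Put $\theta=\theta(r)=1-\lambda\vartheta(r)$. If the kernel were constant, the look-ahead residual would be $\theta r$, and EG would act on the residual by

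$$\Theta(r)=r-\lambda g(\theta r).$$

Its derivative satisfies

$$\Theta'(r)=1-\lambda g'(\theta r)\big(\theta-\lambda r\vartheta'(r)\big)\ge1-\lambda\vartheta(\theta r)\max\{\theta,0\}-2\lambda^2\nu.$$

For $\theta\in(0,1)$, integrating the bound on $\vartheta'$ gives

$$\lambda\vartheta(\theta r)\le1-\theta+2\lambda\nu\log(1/\theta).$$

Thus $\lambda\vartheta(\theta r)\theta\le\frac14+\lambda\nu$, and $\Theta'\ge\frac34-3\lambda^2\nu>0$ everywhere.

The map $\Theta$ is odd and increasing. It satisfies $\Theta(r)>r$ on $(0,r_\star)$ and $\Theta(r)<r$ on $(r_\star,\infty)$. Its iterates therefore converge to $\operatorname{sign}(r)\,r_\star$, uniformly on compact subsets of $\mathbb R\setminus\{0\}$. Moreover,

$$\Theta'(r_\star)=1-\lambda\big(1-\lambda g'(r_\star)\big)=1+\lambda^2r_\star\vartheta'(r_\star)\in(0,1).$$

**The network.** By the central limit theorem, $r_0$ converges in law to a nondegenerate Gaussian. For large $m$, the following therefore hold with probability at least $1-\tau$: the residual $r_0$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$, and $|\eta K_0-\lambda|\le m^{-1/4}$.

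Within distance $m^{1/4}$ of $z_0$, we have $J(z)=J(z_0)+o(1)$ as $m\to\infty$. For any fixed number of steps, it follows that

$$r_{t+1}=\Theta(r_t)+o(1),\qquad e_t=\theta(r_t)r_t+o(1).$$

Given $\delta>0$, there is thus a time $t_1$, independent of $m$, at which $\big||r_{t_1}|-r_\star\big|\le\delta$ and $|e_{t_1}|\le\delta$.

While the residuals stay bounded and the iterates stay within distance $m^{1/4}$ of $z_0$, the mean value theorem gives

$$F(z_{t+1})-F(z_t)=g'(\tilde r)\,J(z_0)^\top J(z_0)\Delta_t+o(|\Delta_t|),$$

for some $\tilde r$ between $r_t$ and $r_{t+1}$. Also

$$w_{t+1}-w_t=\Delta_t-\eta\big(F(z_{t+1})-F(z_t)\big),\qquad\Delta_t=-\eta J(w_t)^\top g(e_t).$$

Combining these identities, we obtain

$$e_{t+1}=\Big(1-\lambda\big(1-\lambda g'(\tilde r)\big)\vartheta(e_t)+o(1)\Big)e_t.$$

At $\tilde r=\pm r_\star$ and $e_t=0$, the factor equals $\Theta'(r_\star)+o(1)$. Hence there are $\delta_0>0$ and $\rho<1$ such that $|e_{t+1}|\le\rho|e_t|$ whenever $\big||r_t|-r_\star\big|\le\delta_0$ and $|e_t|\le\delta_0$.

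Each step moves $z_t$ and $r_t$ by at most $C|e_t|$, with $C$ depending only on $\eta$ and $\lambda$. Choose $\delta$ so that

$$\delta+\frac{C\delta}{1-\rho}\le\min\{\delta_0,\tau\}.$$

By induction, the contraction holds for all $t\ge t_1$, and the orbit stays within distance $O(1)$ of $z_0$. Therefore $e_t\to0$, the iterates $z_t$ converge, and the limiting residual is within $\tau$ of $\pm r_\star$. Finally, $K(z_\infty)=K^0+o(1)$. ∎
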